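\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\fm}{\mathfrak m}
\newcommand{\od}{\chi_{\mathrm{od}}}
\newcommand{\dg}{\chi_{\mathrm d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
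\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Sharp Sobolev convergence of log-determinants\\ for Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the log-determinant and the eigenvalue counting function of real symmetric Wigner matrices, with no smoothness assumption on the entries. On a bulk interval and for $0<s<1/2$, their quadratic Wasserstein distance in $H^{-s}$ to the limiting log-correlated Gaussian field is exactly of order $N^{-s}$, provided the off-diagonal and diagonal entries have more than $4+8s$ and $2+4s$ moments. With only four and two moments, we prove convergence in law across the spectral edges, locally in every negative H\"older space, and we determine all nonincreasing Sobolev weights for which convergence holds.
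\end{abstract}

\section{Introduction}

Let $H_N$ be an $N\times N$ real symmetric Wigner matrix, scaled so that the empirical measure of its eigenvalues $\lambda_j$ tends to the semicircle law on $[-2,2]$. For regular $f$, the statistic $\Tr f(H_N)-\E\Tr f(H_N)$ has a Gaussian limit without any normalization \cite{BY05,LP09,Sh11}. For entries with smooth sub-Gaussian densities, Landon and Sosoe \cite{LS22} showed that $f\in H^{1/2+\eps}$ is enough in the bulk. Two important statistics fall just outside this class:
\begin{align*}
L_N(E)&=\log|\det(H_N-E)|-\E\log|\det(H_N-E)|,\\
\mathfrak n_N(E)&=\#\{j:\lambda_j\le E\}-\E\#\{j:\lambda_j\le E\}.
\end{align*}
Their limits are random distributions in the variable $E$. Convergence of the log-determinant to a log-correlated Gaussian field was proved for Haar unitary matrices in \cite{HKO01}, and for the GUE, in $H^{-s}$ with $s>1/2$, in \cite{FKS16}. The work closest to ours is that of Cipolloni and Lopatto \cite{CL26}. Using \cite{LS22}, they proved that $L_N$ and $\mathfrak n_N$ converge in law in $H^{-s}(I)$ for all $s>0$ and $I\Subset(-2,2)$, when the entries have smooth, positive, sub-Gaussian densities. Their proof is by compactness and gives no rate.

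Our main result identifies the rate. For $0<s<1/2$ and $I\Subset(-2,2)$, the best coupling of $(L_N,\mathfrak n_N)$ with its Gaussian limit has root mean square error in $H^{-s}(I)$ between $cN^{-s}$ and $CN^{-s}$. The entries may be discrete. Eight moments off the diagonal and four on it suffice for the whole range of $s$, and fewer are needed for small $s$. The range is essentially maximal, since for $s>1/2$ we show that the rate $N^{-s}$ fails for some Wigner matrices.

We also sharpen the qualitative statement. Convergence in law needs only four moments off the diagonal and two on it. It holds across the edges, and locally in every negative H\"older space. If the Sobolev weight $k^{-2s}$ is replaced by a nonincreasing weight $\omega_k$, then convergence on an interval meeting the bulk holds if and only if $\sum_k\omega_k/k<\infty$.

Earlier quantitative results treat either a few smooth statistics or special ensembles. Bao and He \cite{BH21} found nearly optimal rates in Kolmogorov distance for a single $C^5$ statistic of a Wigner matrix. Lambert, Ledoux and Webb \cite{LLW19} proved Wasserstein bounds for linear statistics of $\beta$-ensembles. Lambert and Paquette \cite{LP20,LP25} coupled the characteristic polynomial of the Gaussian $\beta$-ensemble to Gaussian fields through the tridiagonal model. To reach the rate $N^{-s}$, we have to couple of the order of $N$ modes simultaneously, with neither a joint eigenvalue density nor a tridiagonal model.

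The proof has two parts. In the first, we reveal $H_N$ one row at a time and move the spectral parameter so that the leading drift of the log-determinant cancels. This is a discrete version of the method of characteristics \cite{HL19,vSW19}, combined with Girko's row-by-row martingale method (see \cite{Sh11}). It gives a bulk resolvent estimate free of logarithmic factors, and it reduces the field to a sum of quadratic forms, one for each row. In the second part, we couple all modes of each quadratic form to Gaussians. For this we adapt the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ20} to quadratic forms and weighted norms.

\subsection*{Notations and conventions}
We write $z=E+i\eta$ for points of the upper half-plane $\Cp$, and $\log$ is the principal branch. The $L^q(\Pb)$ norm is $\|\cdot\|_q$. Constants $c,C>0$ may depend on the entry laws and on fixed parameters, but not on $N$. The semicircle density of variance $t$ is $\varrho_t(\lambda)=(2\pi t)^{-1}\sqrt{(4t-\lambda^2)_+}$. We set $m_t(z)=\int\varrho_t(\lambda)(\lambda-z)^{-1}d\lambda$, $m_0(z)=-1/z$, and $m=m_1$.

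For $I=[a,b]$ of length $L>0$, let $e_k(E)=\sqrt{2/L}\sin(\pi k(E-a)/L)$ on $I$. Given a positive nonincreasing sequence $\omega$, let $H_\omega(I)$ be the completion of $L^2(I;\mathbb C)$ under
\[
\|u\|_{H_\omega(I)}^2=\sum_{k\ge1}\omega_k|\ip u{e_k}|^2 .
\]
The choice $\omega_k=(1+(\pi k/L)^2)^{-s}$ gives the space $H^{-s}(I)$ of \cite{CL26}. We write $P_K$ for the projection onto the modes $K\le k<2K$, and
\[
\cW_s(U,V)=\inf\big(\E\|U-V\|_{H^{-s}(I)}^2\big)^{1/2},
\]
where the infimum runs over all couplings. The negative H\"older space $\mathcal C^{-s}$ is the closure of $C_c^\infty(\R)$ in the Besov space $B^{-s}_{\infty,\infty}(\R)$.

\section{Main Results}

The following assumption is in force throughout the paper.

\begin{assumption}\label{a:main}
The matrix $H=H_N$ is real symmetric with entries $H_{ij}=N^{-1/2}x_{ij}$, independent for $i\le j$. The variables $x_{ij}$, $i<j$, have the law of $\od$, and the $x_{ii}$ have the law of $\dg$. These laws are centered, do not depend on $N$, and satisfy
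\[
\E\od^2=1,\qquad \E\od^4=3+s_4<\infty,\qquad \E\dg^2=\sigma^2<\infty .
\]
\end{assumption}

We treat the two fields together. The complex field $X_N=L_N-i\pi\mathfrak n_N$ is the boundary value, in $L^2_{\mathrm{loc}}(\R)$, of the analytic function
\[
\Phi_N(z)=\Tr\log(H-z)-\E\Tr\log(H-z),\qquad z\in\Cp .
\]

\begin{definition}[Limiting field]
Let $\xi_1,\xi_2,\dots$ be independent standard real Gaussians. Put $\beta_1=\sigma$, $\beta_2=\sqrt{1+s_4/2}$, and $\beta_j=\sqrt{2/j}$ for $j\ge3$. The field $X$ is the distributional boundary value of
\[
\Phi(z)=\sum_{j\ge1}\beta_j\xi_j\,m(z)^j .
\]
\end{definition}

On bounded sets $1-|m|^2\ge c\eta$, so $\E|\Phi(z)|^2\le C\log(2+1/\eta)$, and the boundary value exists by \eqref{eq:pair} below. For $E=2\cos\alpha$ with $0<\alpha<\pi$, we have $m(E+i0)=-e^{-i\alpha}$. Hence, for $\sigma^2=2$, the fields $\Re X$ and $-\pi^{-1}\Im X$ restricted to the bulk are the two limits found in \cite{CL26}.

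\begin{theorem}\label{t:conv}
Let $H_N$ satisfy Assumption~\ref{a:main}.
\begin{enumerate}
\item[(a)] For every $\chi\in C_c^\infty(\R)$ and $s>0$, we have $\chi X_N\Rightarrow\chi X$ in $\mathcal C^{-s}$.
\item[(b)] Let $I$ be a compact interval whose interior meets $(-2,2)$, and let $\omega$ be positive and nonincreasing. If $\sum_k\omega_k/k<\infty$, then $X_N\Rightarrow X$ in $H_\omega(I)$. Otherwise, neither $(L_N)$ nor $(\mathfrak n_N)$ is tight in $H_\omega(I)$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{s:conv}. Part (b) contains both main theorems of \cite{CL26}, and $I$ may contain the whole spectrum. It also shows that the weight $\omega_k=\log(1+k)^{-\gamma}$ is admissible exactly when $\gamma>1$. The number four in Assumption~\ref{a:main} cannot be lowered: for tails of index in $(2,4)$, the fluctuations of resolvent traces grow like a power of $N$ \cite{BGM16}.

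\begin{theorem}\label{t:rate}
Let $H_N$ satisfy Assumption~\ref{a:main}, let $I\Subset(-2,2)$, and let $0<s<1/2$. Suppose that
\[
\E|\od|^{2p}+\E|\dg|^p<\infty\qquad\text{for some }p>2+4s .
\]
Then, for all $N$,
\[
cN^{-s}\le \cW_s(X_N,X)\le CN^{-s}.
\]
Both bounds also hold for $\cW_s(L_N,\Re X)$ and for $\cW_s(\mathfrak n_N,-\pi^{-1}\Im X)$.
\end{theorem}

Since $\cW_s$ decreases in $s$, it follows that $\cW_s(X_N,X)\le C_\eps N^{-1/2+\eps}$ for all $s\ge1/2$ and $\eps>0$, provided $\E\od^8+\E\dg^4<\infty$. The exponent $1/2$ cannot be improved in general. The obstruction is the third moment of the diagonal, as in \cite{BH21}.

\begin{proposition}\label{p:sat}
Let $H_N$ satisfy Assumption~\ref{a:main}, with $\E\dg^4<\infty$ and $\E\dg^3\ne0$. Let $X_N^-$ be the field of the ensemble in which $\dg$ is replaced by $-\dg$. Then, for $I\Subset(-2,2)$, $s>0$ and $N$ large,
\[
\max\{\cW_s(X_N,X),\,\cW_s(X_N^-,X)\}\ge cN^{-1/2}.
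\]
\end{proposition}

Theorem~\ref{t:rate} and Proposition~\ref{p:sat} are proved in Section~\ref{s:rate}. Together they show that $\min\{s,1/2\}$ is the optimal exponent over this class of matrices. We do not determine the rate of an individual ensemble for $s\ge1/2$, nor the rate at the edges.

\section{Preliminary Results}

Section~\ref{s:fa} contains deterministic estimates, and Section~\ref{s:prob} lists the probabilistic results that we quote.

\subsection{Analytic background}\label{s:fa}

We use Harnack's inequality in the following forms. If $f$ is analytic with $\Im f\ge0$ on the disc $D(w,2r)$, then $|f-f(w)|\le2\Im f(w)$ on $D(w,r)$. If $f$ is analytic with $\Im f\ge0$ on $\Cp$, then $|f'(z)|\le\Im f(z)/\eta$, and $\Im f$ changes by a bounded factor over a bounded hyperbolic distance.

Let $f$ be analytic on $\Cp$ and integrable on its bounded subsets, and let $\varphi$ be Lipschitz with compact support. By the Cauchy--Riemann equations, the limit $\ip f\varphi=\lim_{y\downarrow0}\int f(E+iy)\varphi(E)\,dE$ exists, and for every $\eta>0$,
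\begin{equation}\label{eq:pair}
\ip f\varphi=\int f(E+i\eta)\varphi(E)\,dE+i\int_0^\eta\!\!\int f(E+iy)\varphi'(E)\,dE\,dy .
\end{equation}
This applies in particular to $e_k$ extended by zero. For a compact interval $J$ containing $I$ in its interior, set
\[
\|f\|_{\cA_s}^2=\int_0^2\!\!\int_J|f(E+i\eta)|^2\eta^{2s-1}\,dE\,d\eta .
\]
The first bound below is a local relative of \cite[Proposition~1]{Sh11}.

\begin{lemma}\label{l:berg}
For $f$ as above and $0<s<1/2$, we have $\|f\|_{H^{-s}(I)}\le C\|f\|_{\cA_s}$. For $g\in C^1(I)$,
\begin{equation}\label{eq:smooth}
\|P_Kg\|_{L^2(I)}^2\le CK^{-1}\big(|g(a)|^2+|g(b)|^2\big)+CK^{-2}\|g'\|_{L^2(I)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The mean value inequality on discs of radius $cy$ gives
\begin{equation}\label{eq:side}
\int_0^1|f(x+iy)|^2y^{2s}\,dy\le C\|f\|_{\cA_s}^2,\qquad x\in\{a,b\}.
\end{equation}
If the right side is finite, then $f$ is integrable on these two vertical segments. We may therefore deform $\int_Ife_k$ to the other three sides of the rectangle $I+i[0,\eta]$, where $1/(2K)\le\eta\le1/K$. For $K\le k<2K$, the analytic continuation of $e_k$ is bounded on this rectangle. On the top side it is a combination of the $k$th sine and cosine with bounded coefficients. Bessel's inequality and an average over $\eta$ give
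\[
\|P_Kf\|_{L^2(I)}^2\le CK\int_{1/(2K)}^{1/K}\int_I|f|^2\,dE\,d\eta+CK\sum_{x\in\{a,b\}}\Big(\int_0^{1/K}|f(x+iy)|\,dy\Big)^2 .
\]
Fix $r\in(2s,1)$. By Cauchy--Schwarz, the last term is at most $CK^r\sum_x\int_0^{1/K}|f(x+iy)|^2y^r\,dy$. Multiplying by $K^{-2s}$, summing over dyadic $K$ and using \eqref{eq:side} proves the first claim. For \eqref{eq:smooth}, integrate by parts once and apply Bessel's inequality.
\end{proof}

The next lemma is a weighted form of the known $\chi^2$ bound for the Bures distance; compare \cite[Lemma~1]{EMZ20}. It charges the entry $(n,l)$ only to the weight of the larger index.

\begin{lemma}\label{l:bures}
Let $\Gamma\ge0$ be a real symmetric matrix, let $W=\diag(\omega_n)>0$, and let $\Sigma$ be diagonal with entries at least $h>0$. There is a square matrix $\Xi$, continuous in $(\Gamma,\Sigma)$, with $\Xi\Xi^\top=\Gamma$ and
\[
\|W^{1/2}(\Xi-\Sigma^{1/2})\|_\HS^2\le\frac4h\sum_n\omega_n\sum_{l\le n}(\Gamma_{nl}-\Sigma_{nl})^2 .
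\]
\end{lemma}

\begin{proof}
Put $A=W\Sigma$, $B=W^{1/2}\Gamma W^{1/2}$ and $T=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$, so that $T\ge0$ and $TAT=B$. Take $\Xi=W^{-1/2}TA^{1/2}$. With $U=T-1$, the left side equals $\Tr AU^2=\frac12\sum_{n,l}(A_{nn}+A_{ll})U_{nl}^2$. Since $U^2+U^3\ge0$,
\[
\Tr U(B-A)=\Tr A(2U^2+U^3)\ge\Tr AU^2 .
\]
Cauchy--Schwarz now gives $\Tr AU^2\le2\sum_{n,l}(B_{nl}-A_{nl})^2/(A_{nn}+A_{ll})$. Each summand is at most $h^{-1}\min\{\omega_n,\omega_l\}(\Gamma_{nl}-\Sigma_{nl})^2$.
\end{proof}

\subsection{Linear statistics and moment inequalities}\label{s:prob}

The following is \cite[Theorem~1 and the remark after it]{Sh11}, with the variance written in the Chebyshev basis; see also \cite{BY05,LP09}.

\begin{theorem}\label{t:clt}
Suppose also that $\E\dg^4<\infty$. For real $\varphi\in H^2(\R)$, the variable $\Tr\varphi(H)-\E\Tr\varphi(H)$ converges in law to $\frac12\sum_{j\ge1}j\beta_jc_j(\varphi)\xi_j$, where $c_j(\varphi)=\frac1\pi\int_{-\pi}^\pi\varphi(2\cos\alpha)\cos(j\alpha)\,d\alpha$.
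\end{theorem}

If $x$ has independent coordinates with the law of $\od$, and $\E|\od|^{2r}<\infty$ with $r\ge2$, then for any matrix $A$ \cite[Lemma~B.26]{BS10},
\begin{equation}\label{eq:quad}
\|x^\top Ax-\Tr A\|_r\le C\|A\|_\HS .
\end{equation}
We also use Burkholder's inequality \cite[Theorem~21.1]{Bu73}: martingale differences $y_j$ satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum_jy_j\Big\|_q\le C_q\Big\|\Big(\sum_j\E_{j-1}|y_j|^2\Big)^{1/2}\Big\|_q+C_q\big\|\max_j|y_j|\big\|_q .
\end{equation}

\begin{lemma}\label{l:rio}
Let $y_i$ be i.i.d.\ and centered, with $\E|y_1|^{2+2\theta}<\infty$ for some $\theta\in(0,1]$. Then $n^{-1/2}\sum_{i\le n}y_i$ can be coupled to a centered Gaussian of the same variance, with mean square error at most $Cn^{-\theta}$.
\end{lemma}

\begin{proof}
Rio's theorem \cite{Ri09} bounds the error by $C\E y_1^4/(n\E y_1^2)$. Apply it after truncating at $\sqrt n$ and centering. The truncated fourth moment is $O(n^{1-\theta})$, and the discarded part has variance $O(n^{-\theta})$.
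\end{proof}

\section{Resolvent Estimates}

In Section~\ref{s:rec} we derive the recursion on which the paper rests. Section~\ref{s:ll} uses it to bound the trace of the resolvent, and Section~\ref{s:cons} records two consequences.

\subsection{The recursion over minors}\label{s:rec}

For $0\le k\le N$, let $M_k$ be the upper left $k\times k$ block of $H$, and let $\E_k$ be the expectation given $M_k$. Set $t_k=k/N$, $\mathbf h_k=(H_{ik})_{i<k}$, and
\[
G_k(\zeta)=(M_k-\zeta)^{-1},\qquad S_k(\zeta)=\Tr G_k(\zeta)-k\,m_{t_k}(\zeta).
\]
Recall the Ward identity $\|G_k\|_\HS^2=\Im\Tr G_k/\Im\zeta$ and the interlacing bound $|\Tr G_k-\Tr G_{k-1}|\le C/\Im\zeta$. On $\mathcal D_t(R)=\{\zeta\in\Cp:|\zeta|\le R,\ t+\Im\zeta\ge1/R\}$ we have
\begin{equation}\label{eq:mono}
|m_t(\zeta)|\asymp1,\qquad \Im m_t(\zeta+iy)\ge c\Im m_t(\zeta)\quad(0\le y\le2).
\end{equation}
This is clear if $\Im\zeta\ge1/(2R)$. Otherwise it follows by scaling from the standard estimates for $m$: with $\kappa=||E|-2|$, the order of $\Im m(z)$ is $\sqrt{\kappa+\eta}$ for $|E|\le2$ and $\eta/\sqrt{\kappa+\eta}$ for $|E|\ge2$.

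The inverse of $m_{t_k}$ is the map
\[
z_k(w)=-\frac1w-t_kw,\qquad w\in\Cp,\quad t_k|w|^2<1 .
\]
For such $w$, abbreviate $z_k=z_k(w)$ and $G=G_{k-1}(z_k)$, and define
\begin{align*}
F_k(w)&=\Tr\log(M_k-z_k)+k\log w-\frac{k^2w^2}{2N},&
Z_k&=w\Big(\mathbf h_k^\top G\mathbf h_k-\frac{\Tr G}N-H_{kk}\Big),\\
b_k&=\int_{z_k}^{z_{k-1}}\big(\Tr G_{k-1}(\zeta)-\Tr G\big)\,d\zeta+\frac{w^2}{2N},&
a_k&=w\Big(\frac{\Tr G}N-t_kw\Big).
\end{align*}
Put $\cE_k=a_k+Z_k$. Note that $a_k$ and $b_k$ depend only on $M_{k-1}$, and that $\E_{k-1}Z_k=0$.

\begin{lemma}\label{l:rec}
We have $F_0=0$, $F_k'=-z_k'\,S_k(z_k)$, $G_k(z_k)_{kk}=w/(1-\cE_k)$, and
\begin{equation}\label{eq:rec}
F_k-F_{k-1}=\log(1-\cE_k)+a_k+b_k .
\end{equation}
The function $\log(1-\cE_k)$ is analytic in $w$, with imaginary part in $(-\pi,\pi)$.
\end{lemma}

\begin{proof}
The formula for $F_k'$ follows from $z_k'=w^{-2}-t_k$. The Schur complement $H_{kk}-z_k-\mathbf h_k^\top G\mathbf h_k$ equals $(1-\cE_k)/w$ and lies in the lower half-plane. Its logarithm is $\Tr\log(M_k-z_k)-\Tr\log(M_{k-1}-z_k)$, since the branches agree as $z_k\to i\infty$. As $z_{k-1}-z_k=w/N$, we also have
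\[
\Tr\log(M_{k-1}-z_k)-\Tr\log(M_{k-1}-z_{k-1})=\int_{z_k}^{z_{k-1}}\Tr G_{k-1}(\zeta)\,d\zeta=a_k+b_k+\frac{2k-1}{2N}w^2 .
\]
Adding the two identities gives \eqref{eq:rec}.
\end{proof}

\subsection{A moment bound for the trace}\label{s:ll}

Closely related bounds appear in \cite{CMS15} for sub-Gaussian entries and in \cite{GNTT18,GNT19} under moment conditions. We need a version for all minors and all $\Im\zeta>0$, without truncation of the entries, so we give a proof.

\begin{proposition}\label{p:ll}
Fix $R\ge1$, $q\ge2$ and $\eps\in(0,1)$. For $n\le N$ and $\zeta\in\mathcal D_{t_n}(R)$,
\[
\|S_n(\zeta)\|_q\le\frac{C}{\Im\zeta}\,\big(\Im m_{t_n}(\zeta)\big)^{-\eps}.
\]
\end{proposition}

\begin{proof}
Write $\zeta=E+i\eta$, $w_0=m_{t_n}(\zeta)$, $\rho=\Im w_0$ and $\ell=\log(2+1/\rho)$. For $k\le n$, set
\[
u_k=|w_0|^{-2}-t_k,\qquad \nu_k=Nu_k,\qquad d_k=\min\{\rho,u_k\},\qquad K_k=\rho^2\nu_k .
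\]
These are nonincreasing in $k$, and $\Im z_k(w_0)=\rho u_k$. Until Step 4 we assume that $K_n=N\eta\rho\ge\rho^{-\eps}$. In particular $K_k$, $\nu_k$ and $N\rho u_k$ are all at least $c$.

Let $r_k=c_0d_k$, with $c_0$ small. On $D(w_0,64r_k)$ we have $\Im w\asymp\rho$ and $|w|^{-2}-t_k\asymp u_k$. Moreover,
\[
|z_k'|^2=(|w|^{-2}-t_k)^2+4t_k|w|^{-4}(\Im w)^2\asymp(u_k+\rho)^2 .
\]
Thus $\Delta_k(w)=N^{-1}S_k(z_k(w))$ satisfies, on this disc,
\begin{equation}\label{eq:FD}
d_k|F_k'|\asymp K_k|\Delta_k|/\rho .
\end{equation}
Let $\tau$ be the first $k\le n$ for which $\sup_{D(w_0,2r_k)}|\Delta_k|>\nu_k^{-1/2}=\rho K_k^{-1/2}$, and let $\tau=\infty$ if there is none.

\emph{Step 1: the stopped process.} Suppose that $\tau\ge k$ and $w\in D(w_0,2r_k)$. Then $\Im\Tr G_{k-1}\le CN\rho$ at $z_{k-1}$. By Harnack's inequality the same holds on the segment $[z_k,z_{k-1}]$, so $\|G_{k-1}\|_\HS^2\le CN^2/\nu_k$ there. Together with the bound on $\Delta_{k-1}$ and \eqref{eq:quad}, this gives
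\[
|a_k|^2+|b_k|+\E_{k-1}|Z_k|^2\le C/\nu_k .
\]
On $D(w_0,r_k)$, Cauchy's formula gives the same bounds for $d_ka_k'$, $d_kb_k'$ and $d_kZ_k'$. On that disc we also have $|\cE_k'/(1-\cE_k)|\le C/d_k$, because $\log(1-\cE_k)$ has bounded imaginary part. By \eqref{eq:rec}, the increment $\delta_k=F_k'-F_{k-1}'$ satisfies
\[
\delta_k-b_k'=a_k'-\frac{\cE_k'}{1-\cE_k}=-Z_k'-\cE_k\frac{\cE_k'}{1-\cE_k}=-Z_k'-\cE_k\cE_k'-\cE_k^2\frac{\cE_k'}{1-\cE_k}.
\]
The three expressions give, in turn,
\begin{equation}\label{eq:incr}
|\delta_k|\le\frac C{d_k},\qquad \E_{k-1}|\delta_k|^2\le\frac C{\nu_kd_k^2},\qquad |\E_{k-1}\delta_k|\le\frac C{\nu_kd_k}.
\end{equation}
Next, $\sum_{j\le k}d_k/(\nu_jd_j)\le C\ell$. Indeed, the terms with $u_j\ge\rho$ contribute at most $\sum_{j:\nu_j\ge N\rho}\nu_j^{-1}\le C\ell$, and the others at most $\nu_k\sum_{j\le k}\nu_j^{-2}\le C$. By \eqref{eq:burk}, we obtain $\|d_kF_{k\wedge\tau}'(w)\|_r\le C_r\ell$ for all $r\ge2$ and $w\in D(w_0,r_k)$. Subharmonicity then gives
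\begin{equation}\label{eq:stopped}
\Big\|\sup_{D(w_0,r_k/2)}d_k|F'_{k\wedge\tau}|\Big\|_r\le C_r\ell .
\end{equation}

\emph{Step 2: stopping is unlikely.} Suppose that $\tau=k$. By \eqref{eq:FD} and \eqref{eq:incr}, we have $d_k|F_k'(w_0)|\le CK_k^{1/2}+C$, so $|\Delta_k(w_0)|\le C\rho$. Harnack's inequality for $w\mapsto\Tr G_k(z_k(w))$ gives $|\Delta_k|\le C\rho$ on $D(w_0,32r_k)$. The three circles theorem with radii $r_k/2$, $2r_k$ and $32r_k$ yields
\[
\rho K_k^{-1/2}\le(C\rho)^{1/3}\sup_{D(w_0,r_k/2)}|\Delta_k|^{2/3}.
\]
Hence the supremum in \eqref{eq:stopped} is at least $cK_k^{1/4}$. Since $K_k\ge\rho^{-\eps}$, we have $\ell\le CK_k^{1/8}$ and $\nu_k\le K_k^{1+2/\eps}$. Markov's inequality with $r$ large gives $\Pb(\tau=k)\le C\nu_k^{-q-2}$.

\emph{Step 3: the cost of stopping.} Suppose that $\tau=k$ and take $w=w_0$, so that $z_n=\zeta$. We have $n-k\le\nu_k$ and $\eta+|\zeta-z_k|\le Cu_k$. It follows that
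\[
\eta\,\Big|\frac1{\lambda-\zeta}-\frac1{\lambda-z_k}\Big|\le\frac{Cu_k^2}{|\lambda-z_k|^2},\qquad\lambda\in\R .
\]
By interlacing and the bound $|\Delta_k(w_0)|\le C\rho$,
\[
\eta|S_n(\zeta)|\le C(n-k)+Cu_k^2\|G_k(z_k)\|_\HS^2+\eta|\Tr G_k(z_k)-nw_0|\le C\nu_k .
\]
On $\{\tau=\infty\}$ we use \eqref{eq:FD} and \eqref{eq:stopped} with $k=n$. Altogether,
\[
\E|\eta S_n(\zeta)|^q\le C\ell^q+C\sum_{k\le n}\nu_k^{-2}\le C\ell^q\le C\rho^{-\eps q}.
\]

\emph{Step 4: small $\eta$.} Now let $N\eta\rho<\rho^{-\eps}$, and put $\rho(y)=\Im m_{t_n}(E+iy)$. We may assume that $N$ is large, since $\eta|S_n|\le2N$. Then there is $y_*\in(\eta,\eta+1)$ with $Ny_*\rho(y_*)=\rho(y_*)^{-\eps}$. The functions $y\Im\Tr G_n(E+iy)$ and $y\rho(y)$ increase in $y$. For $y\le y_*$ we therefore have
\[
|S_n'(E+iy)|\le y^{-2}\big(y_*|S_n(E+iy_*)|+2Ny_*\rho(y_*)\big).
\]
Integrate from $\eta$ to $y_*$, apply the case already proved at $E+iy_*$, and use \eqref{eq:mono}.
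\end{proof}

\subsection{Consequences}\label{s:cons}

Let $\Theta$ be the distribution function of $\varrho_1$, and define
\[
\fm(E)=\#\{j:\lambda_j\le E\}-N\Theta(E),\qquad \Psi(z)=\int\log(\lambda-z)\,d\fm(\lambda).
\]
Then $\Psi'=-S_N$, $\Phi_N=\Psi-\E\Psi$, and $\Im\Psi(E+i0)=-\pi\fm(E)$ almost everywhere. On bounded sets $\Im m\ge c\eta$, so Proposition~\ref{p:ll} gives $\|S_N(z)\|_q\le C\eta^{-1-\eps}$ and $\|\Psi(z)-\Psi(i)\|_q\le C\eta^{-\eps}$. By \eqref{eq:pair}, for bounded $\eta$ and for $\varphi$ supported in a fixed bounded set,
\begin{equation}\label{eq:test}
\|\ip{\Psi-\Psi(i)}\varphi\|_q\le C\eta^{-\eps}\big(\|\varphi\|_{L^1}+\eta\|\varphi'\|_{L^1}\big).
\end{equation}

\begin{lemma}\label{l:edge}
Fix $q\ge2$ and $\eps\in(0,1)$. On bounded subsets of $\Cp$, we have $\|\eta\,\Phi_N'(z)\|_q\le C(\kappa+\eta)^{-\eps}$.
\end{lemma}

\begin{proof}
It suffices to bound $\eta S_N(z)$. If $|E|\le2$ or $\eta\ge\kappa/8$, then $\Im m\ge c\sqrt{\kappa+\eta}$ and Proposition~\ref{p:ll} applies. In the remaining case, let $\mathcal N$ count the eigenvalues with $|\lambda_j|>2+\kappa/2$. Take smooth probability densities $\varphi_\pm$ supported in $\pm(2,2+\kappa/2)$, with $\|\varphi_\pm'\|_{L^1}\le C/\kappa$. Then $\mathcal N\le\ip\fm{\varphi_--\varphi_+}$. This test function has integral zero, so \eqref{eq:test} gives $\|\mathcal N\|_q\le C\kappa^{-\eps}$.

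Let $\widetilde S$ be $S_N$ with the terms of these eigenvalues removed. It extends analytically to $D(E,\kappa/2)$, and $\|\widetilde S(\zeta)\|_q\le C|\Im\zeta|^{-1-\eps}$ there. Apply Cauchy's formula to $((\zeta-E)^2-\kappa^2/16)^2\,\widetilde S(\zeta)$ on the circle $|\zeta-E|=\kappa/4$, where the first factor has modulus $\kappa^2|\Im\zeta|^2/4$. This gives $\|\widetilde S(z)\|_q\le C\kappa^{-1-\eps}$. Finally, $\eta|S_N(z)|\le\eta|\widetilde S(z)|+\mathcal N$.
\end{proof}

The functions $\phi_n=\sqrt2\cos(\pi n\Theta)$, $n\ge1$, together with the constant $1$, form an orthonormal basis of $L^2(\varrho_1)$. We use them in place of orthogonal polynomials because they are uniformly bounded.

\begin{lemma}\label{l:gram}
The expected number of eigenvalues outside $[-2,2]$ is at most $C_\eps N^\eps$. For $1\le n\le N$,
\[
\E\sum_{l=1}^n\big(N^{-1}\Tr\phi_n(H)\phi_l(H)-\delta_{nl}\big)^2\le Cn/N .
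\]
\end{lemma}

\begin{proof}
We start from Pleijel's inequality
\[
|\pi\fm(E)+\Im\Psi(z)|\le C\eta\big(|S_N(z)|+N\big).
\]
To see it, note that $\pi\1_{x\le0}-\operatorname{arccot}x+x/(1+x^2)=O((1+x^2)^{-1})$, put $x=(\lambda-E)/\eta$, and integrate against $d\fm(\lambda)$. Let $-2\le E\le E'\le2$ and $\varrho=\min\{\varrho_1(E),\varrho_1(E')\}$. Use the inequality at $E+i/N$ and $E'+i/N$. Then integrate $\Psi'=-S_N$ along the path that rises to height $E'-E+1/N$, crosses, and descends. Proposition~\ref{p:ll} gives
\begin{equation}\label{eq:count}
\|\fm(E')-\fm(E)\|_2\le C(\varrho+N^{-1/2})^{-\eps}\log\big(2+N(E'-E)\big).
\end{equation}
The number of eigenvalues outside $(-2,2]$ is $\fm(-2)-\fm(2)$, and it is at least $\fm(-2)\ge0$. This proves the first claim and shows that $\|\fm(E)\|_2\le CN^\eps$ on $[-2,2]$.

Let $g$ be the odd $2$-periodic extension of $\fm\circ\Theta^{-1}$ from $(0,1)$, and let $\delta=1/(2n)$. For $l\ge1$,
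\[
T_l:=\Tr\cos(\pi l\Theta(H))=\pi l\int_0^1g(x)\sin(\pi lx)\,dx .
\]
By Parseval's identity, $\sum_{l\le2n}T_l^2\le Cn^2\int_{-1}^1|g(x+\delta)-g(x)|^2dx$. The points $x$ for which $[x,x+\delta]$ contains an integer contribute at most $C\delta N^{2\eps}$ to the expectation of the integral. For the other points we use \eqref{eq:count}, where $E'-E\le\delta/\varrho$ by concavity of $\varrho_1$ on $[-2,2]$. This bounds $\E|g(x+\delta)-g(x)|^2$ by $C\varrho^{-1}\log^2(2+N\delta)$. Since $\int_0^1dx/\varrho_1(\Theta^{-1}(x))=4$, we obtain, for small $\eps$,
\[
\E\sum_{l\le2n}T_l^2\le Cn^2\log^2(2+N/n)+CnN^{2\eps}\le CnN .
\]
The second claim follows from $\phi_n\phi_l=\cos(\pi(n-l)\Theta)+\cos(\pi(n+l)\Theta)$.
\end{proof}

\section{Convergence of the Fields}\label{s:conv}

In this section we prove Theorem~\ref{t:conv}. Only Assumption~\ref{a:main} is used.

\subsection{Preliminary estimates}

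\begin{lemma}\label{l:fdd}
For $\eta\ge1$ we have $\|\Phi_N(z)\|_2\le C/\eta$. The pairings of $X_N$ with finitely many compactly supported Lipschitz functions converge jointly in law to those of $X$.
\end{lemma}

\begin{proof}
Let $G^{(k)}$ be the resolvent of $H$ with row and column $k$ removed, and let $\mathbf h=(H_{ik})_{i\ne k}$. Up to a term that does not depend on row $k$, the function $\Tr\log(H-z)$ equals
\[
\log(H_{kk}-z-\mathbf h^\top G^{(k)}\mathbf h)-\log(-z-N^{-1}\Tr G^{(k)}).
\]
Both arguments have imaginary part at most $-\eta$. By \eqref{eq:quad}, this difference has mean square at most $C/(N\eta^2)$ for $\eta\ge1$. The Efron--Stein inequality gives the first claim.

For fixed $z$ and $R$, the function $\lambda\mapsto\log(\lambda-z)-\log(\lambda-z-iR)$ belongs to $H^2(\R)$, and $c_j(\log(\cdot-z))=-\frac2j(-m(z))^j$. If the diagonal is Gaussian, Theorem~\ref{t:clt} shows that the finite-dimensional laws of $\Phi_N(z)-\Phi_N(z+iR)$ converge to those of $\Phi(z)-\Phi(z+iR)$. For a general diagonal, note that the first three derivatives of $\Tr\log(H-z)$ in $H_{kk}$ are bounded for fixed $z$. Replace the diagonal entries one by one with Gaussians of the same variance. This changes means and characteristic functions by at most $CN\E\min\{H_{11}^2,|H_{11}|^3\}=o(1)$.

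Letting $R\to\infty$ and using the first claim, we see that the finite-dimensional laws of $\Phi_N$ converge to those of $\Phi$. On bounded sets, $\|\Phi_N\|_2+\eta\|\Phi_N'\|_2\le C\eta^{-\eps}$. Hence the integrals in \eqref{eq:pair} are approximated in $L^2(\Pb)$ by finite Riemann sums, uniformly in $N$, and the second claim follows.
\end{proof}

\subsection{Uniform Sobolev bounds}

\begin{lemma}\label{l:block}
For every compact interval $I$ and all $N,K\ge1$, we have $\E\|P_KX_N\|_{L^2(I)}^2\le C$. If $I\Subset(-2,2)$ and $K\ge N$, the bound improves to $C(N/K)^{1/4}$.
\end{lemma}

\begin{proof}
Write $\Phi_N=f+g$ with $g=\Phi_N(\cdot+i/K)$, and put $A(\eta)^2=\E\int_I|\eta\,\Phi_N'(E+i\eta)|^2dE$. Take $\eps=1/4$. Lemma~\ref{l:edge} gives $A\le C$, and \eqref{eq:smooth} gives
\begin{equation}\label{eq:g}
\E\|P_Kg\|_{L^2(I)}^2\le CK^{-1/2}+CA(1/K)^2 .
\end{equation}
The same lemma gives $\|f(z)\|_2\le C\kappa^{-1/4}\log(1+1/(K\eta))$, so $\E\|f\|_{\cA_{1/4}}^2\le CK^{-1/2}$. By Lemma~\ref{l:berg}, $\E\|P_Kf\|_{L^2(I)}^2\le C$. This proves the first claim.

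Now let $I$ lie in the bulk and let $\eta\le1/N$. We have $\int_\R|\Phi_N''(E+iy)|\,dE\le2\pi N/y$. Integrating down from height $1/N$ gives
\[
\E\int_I|\eta\,\Phi_N'(E+i\eta)|\,dE\le CN\eta\log\frac e{N\eta}\le C(N\eta)^{1/2}.
\]
The third moment of $\eta\,\Phi_N'$ is bounded, so $A(\eta)^2\le C(N\eta)^{1/4}$ by Cauchy--Schwarz. For $K\ge N$ it follows that
\[
\big(\E\|f\|_{L^2(I)}^2\big)^{1/2}\le\int_0^{1/K}A(\eta)\frac{d\eta}\eta\le C(N/K)^{1/8}.
\]
Together with \eqref{eq:g}, this proves the second claim.
\end{proof}

The limiting field, in contrast, keeps a positive amount of energy at every scale.

\begin{lemma}\label{l:lower}
Suppose the interior of $I$ meets $(-2,2)$, and let $Y$ be $\Re X$ or $\Im X$. There are an integer $B$ and a constant $c>0$ such that $\sum_{K\le k\le BK}\E\ip Y{e_k}^2\ge c$ for all integers $K\ge1$.
\end{lemma}

\begin{proof}
Let $f_j$ be the corresponding part of $m(\cdot+i0)^j$. Then $|f_j|\le1$ and $\E\ip Y{e_k}^2=\sum_j\beta_j^2\ip{f_j}{e_k}^2$. Fix a nonzero smooth $\psi\ge0$ supported in $(a,b)\cap(-2,2)$. On its support, $f_j(2\cos\alpha)$ is $\pm\cos j\alpha$ or $\pm\sin j\alpha$. Thus $\ip{f_j}{\psi f_j}\to\frac12\int\psi$. Moreover, $\psi f_j$ has derivative $O(j)$ and an antiderivative of size $O(1/j)$. Integrating by parts, we see that its projection onto the modes $k\notin[j/A,Aj]$ has norm at most $C/A$. For a large integer $A$ and all $j\ge A$, we conclude that $\sum_{j/A\le k\le Aj}\ip{f_j}{e_k}^2\ge c$. Multiply by $\beta_j^2=2/j$, sum over $AK\le j\le2AK$, and take $B=2A^2$.
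\end{proof}

\subsection{Proof of Theorem~\ref{t:conv}}

\begin{proof}
(a) Let $\psi_j$, $j\ge0$, be Littlewood--Paley kernels. Apply \eqref{eq:test} with $\varphi=\chi\psi_j(x-\cdot)$ and $\eta=2^{-j}$. The function $U_N=\chi\,(X_N-\Phi_N(i))$ then satisfies
\[
\|(\psi_j*U_N)(x)\|_q\le C2^{\eps j}(1+|x|)^{-2}.
\]
Hence the $B^{-2\eps}_{q,q}$ norm of $U_N$ has bounded $q$th moment. If $2\eps+1/q<s$, bounded subsets of $B^{-2\eps}_{q,q}$ with a common compact support are relatively compact in $\mathcal C^{-s}$. Since $\Phi_N(i)$ is tight, $\chi X_N$ is tight in $\mathcal C^{-s}$. Lemma~\ref{l:fdd} identifies the limit.

(b) The condition $\sum_k\omega_k/k<\infty$ is equivalent to $\sum_j\omega_{2^j}<\infty$. Suppose that it holds. By Lemma~\ref{l:block}, the modes $k\ge2^l$ contribute at most $C\sum_{j\ge l}\omega_{2^j}$ to $\E\|X_N\|_{H_\omega(I)}^2$. The same is true for $X$, by Lemma~\ref{l:fdd} and Fatou's lemma. Since any finite set of modes converges in law, $X_N\Rightarrow X$.

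Conversely, suppose that $\Re X_N$ or $\Im X_N$ is tight. By Lemma~\ref{l:fdd}, a limit point is a Gaussian element of $H_\omega(I)$ whose coordinates are distributed as those of $Y=\Re X$ or $\Im X$. Its squared norm has finite mean, so $\sum_k\omega_k\E\ip Y{e_k}^2<\infty$. Lemma~\ref{l:lower} with $K=B^j$ gives $\sum_j\omega_{B^{j+1}}<\infty$, which is the stated condition.
\end{proof}

\section{The Rate of Convergence}\label{s:rate}

Until Section~\ref{s:sat} we work under the hypotheses of Theorem~\ref{t:rate}. Fix $I\Subset J\Subset(-2,2)$ and exponents
\[
2s<\vartheta<\theta<1,\qquad 2+2\theta\le p .
\]
For $z\in J+i(0,3]$ we take $w=m(z)$, so that $\Im w\ge c$ and
\[
z_k=z_k(w)=z+(1-t_k)w,\qquad \eta_k:=\Im z_k\asymp\eta+1-t_k .
\]

\subsection{Reduction to quadratic forms}

Let $\gamma_{k,i}$ be independent standard Gaussians, independent of $H$. For $1\le k<N$ and a symmetric $k\times k$ matrix $A$, write $x_i=x_{i,k+1}$ and set
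\[
Q_k(A)=\sum_{i\ne j}A_{ij}x_ix_j+\sqrt2\sum_iA_{ii}\gamma_{k,i},\qquad Y_{k,0}=\frac1{\sqrt k}\sum_{i\le k}(x_i^2-1).
\]
The Gaussian terms ensure that $\E|Q_k(A)|^2=2\|A\|_\HS^2$. With $f_{k,z}(\lambda)=w/(\lambda-z_k)-w^2$, define
\[
\Lambda(z)=w\Tr H-\frac1N\sum_{k=1}^{N-1}\Big(w^2\sqrt k\,Y_{k,0}+Q_k\big(f_{k,z}(M_k)\big)\Big).
\]

\begin{proposition}\label{p:lin}
For $z\in J+i[1/N,3]$, we have $\E|\Phi_N(z)-\Lambda(z)|^2\le C(N\eta)^{-\theta}$.
\end{proposition}

\begin{proof}
In this proof let $\nu_k=N\eta_k\ge1$. For $\alpha>0$ we have $\sum_k\nu_k^{-1-\alpha}\le C_\alpha(N\eta)^{-\alpha}$. Since $\Phi_N(z)=F_N(w)-\E F_N(w)$, Lemma~\ref{l:rec} gives
\begin{equation}\label{eq:tele}
\Phi_N(z)=\sum_{k=1}^N\big(-Z_k+R_k-\E R_k+b_k-\E b_k\big),\qquad R_k=\log(1-\cE_k)+\cE_k .
\end{equation}

\emph{Step 1: moments.} By \eqref{eq:mono} and Harnack's inequality, $\Im m_{t_k}\ge c$ within bounded hyperbolic distance of the segment $z_k+i[0,2]$. This region contains $[z_{k+1},z_k]$. At its points, Proposition~\ref{p:ll} and Cauchy's formula give $\|S_k\|_q\le C/\Im\zeta$ and $\|S_k'\|_q\le C/(\Im\zeta)^2$. In particular,
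\begin{equation}\label{eq:b}
\|b_k-\E b_k\|_2\le C\nu_k^{-2}.
\end{equation}
For $\zeta\in z_k+i[0,2]$, let $a_k[\zeta]$ and $\cE_k[\zeta]$ denote the values of $a_k$ and $\cE_k$ at $m_{t_k}(\zeta)$. Interlacing, the Ward identity and \eqref{eq:quad} give, for every $q$ and $0<r\le2+2\theta$,
\begin{equation}\label{eq:mom}
\|a_k[\zeta]\|_q\le\frac C{N\Im\zeta},\qquad \big\|\E_{k-1}|\cE_k[\zeta]|^r\big\|_q\le\frac C{(N\Im\zeta)^{r/2}}.
\end{equation}

\emph{Step 2: small Schur complements.} Let $\zeta_j=\Re z_k+i2^j\eta_k$ for $0\le j\le j_*$, where $j_*$ is the first index with $2^{j_*}\eta_k\ge1$. Let $B_j=\{|\cE_k[\zeta_j]|>1/2\}$ and $g(\zeta)=G_k(\zeta)_{kk}$. Since $|g'|\le|g|/\Im\zeta$, we have $|g(z_k)|\le2^j|g(\zeta_j)|$. Also $|g(\zeta_j)|\le C$ if $B_j$ fails or $j=j_*$. So if $B_0$ occurs, and $j$ is maximal such that $B_0,\dots,B_j$ all occur, then $|g(z_k)|\le C2^j$. We use this bound and $g(z_k)=w/(1-\cE_k)$ on $B_0$, and Taylor's formula off $B_0$. The result is
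\begin{gather*}
|R_k|\le C|\cE_k|^{1+\theta}+\sum_j\1_{B_j},\qquad |R_k+\tfrac12\cE_k^2|\le C|\cE_k|^{2+\theta}+\sum_j\1_{B_j},\\
|g(z_k)-w|^2\le C|\cE_k|^2+C\sum_j4^j\1_{B_j}.
\end{gather*}
By \eqref{eq:mom}, $\|\E_{k-1}\1_{B_j}\|_2\le C(2^j\nu_k)^{-1-\theta}$. Therefore
\begin{equation}\label{eq:R}
\E|R_k|^2\le C\nu_k^{-1-\theta},\qquad \|\E_{k-1}(R_k+\tfrac12\cE_k^2)\|_2\le C\nu_k^{-1-\theta/2},
\end{equation}
and $\E|g(z_k)-w|^2\le C/(\eta_k\nu_k)$.

Put $V_k=N^{-1}\sum_{i\le k}|G_k(z_k)_{ii}-w|^2$. By exchangeability, $\E\,\eta_kV_k\le C/\nu_k$. By the Ward identity, $\eta_kV_k$ is bounded in every $L^q$. As $\theta<1$, interpolation gives $\|\eta_kV_k\|_2\le C\nu_k^{-\theta/2}$. Since $N^{-1}=\eta_k/\nu_k$, we get
\begin{equation}\label{eq:V}
N^{-1}\E V_k\le C\nu_k^{-2},\qquad N^{-1}\|V_k+2V_k^{1/2}\|_2\le C\nu_k^{-1-\theta/2}.
\end{equation}

\emph{Step 3: the remainder.} Let $\widetilde Z_k$ be $Z_k$ with $G=G_{k-1}(z_k)$ replaced by $\widetilde G=G_{k-1}(z_{k-1})$. We have $\|G-\widetilde G\|_\HS\le\nu_k^{-1}\|\widetilde G\|_\HS$, so
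\begin{equation}\label{eq:Z}
\big\|\E_{k-1}|Z_k-\widetilde Z_k|^2\big\|_q\le C\nu_k^{-3}.
\end{equation}
By \eqref{eq:mom} and \eqref{eq:Z}, the variable $\E_{k-1}\cE_k^2=a_k^2+\E_{k-1}Z_k^2$ differs by $O(\nu_k^{-2})$ in $L^2$ from
\[
\E_{k-1}\widetilde Z_k^2=w^2\Big(\frac{\sigma^2}N+\frac2{N^2}\Tr\widetilde G^2+\frac{s_4}{N^2}\sum_i(\widetilde G_{ii})^2\Big).
\]
Here $\Tr\widetilde G^2$ is $S_{k-1}'(z_{k-1})$ plus a constant. Replacing $\widetilde G_{ii}$ by $w$ in the last sum costs $O(\nu_k^{-1-\theta/2})$ in $L^2$, by \eqref{eq:V}. With \eqref{eq:R}, this gives $\|\E_{k-1}R_k-\E R_k\|_2\le C\nu_k^{-1-\theta/2}$.

We sum this bound and \eqref{eq:b} by the triangle inequality. We sum the martingale differences $R_k-\E_{k-1}R_k$ and $Z_k-\widetilde Z_k$ by orthogonality. Then \eqref{eq:tele} gives $\|\Phi_N(z)+\sum_k\widetilde Z_k\|_2\le C(N\eta)^{-\theta/2}$. Finally,
\[
\Lambda(z)+\sum_{k=1}^N\widetilde Z_k=\frac wN\sum_{k=1}^{N-1}\sum_{i\le k}\big(x_{i,k+1}^2-1-\sqrt2\gamma_{k,i}\big)\big(G_k(z_k)_{ii}-w\big).
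\]
Its mean square is at most $CN^{-1}\sum_k\E V_k\le C/(N\eta)$, by \eqref{eq:V}.
\end{proof}

\subsection{Coupling one row}

\begin{lemma}\label{l:row}
Let $A_1,\dots,A_k$ be deterministic real symmetric $k\times k$ matrices of operator norm at most $\sqrt2$, and let $\omega_0,\dots,\omega_k>0$. Put $Y_0=Y_{k,0}$ and $Y_n=Q_k(A_n)/\sqrt{2k}$. These variables can be coupled to independent centered Gaussians $g_0,\dots,g_k$, with $\E g_0^2=2+s_4$ and $\E g_n^2=1$ for $n\ge1$, so that
\[
\sum_{n=0}^k\omega_n\E(Y_n-g_n)^2\le C\sum_{n=0}^k\omega_n\Big[\Big(\frac{n+1}k\Big)^{\vartheta}+D_n\Big],\qquad D_n=\sum_{l=1}^n\Big(\frac{\Tr A_nA_l}k-\delta_{nl}\Big)^2 .
\]
The constant does not depend on $k$, the matrices or the weights.
\end{lemma}

\begin{proof}
For bounded $k$ the independent coupling suffices, so let $k$ be large.

\emph{Step 1: the embedding.} As in Skorokhod's construction, write the law of $\od$ as a mixture of centered laws on two points $-u\le0\le v$. Given $(u,v)$, run the Wright--Fisher martingale
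\[
dx(\tau)=\sqrt{y(\tau)}\,dB(\tau),\qquad y=(v-x)(x+u),\qquad x(0)=0 .
\]
It stays in $[-u,v]$, and It\^o's formula gives $\E[y(\tau)\mid u,v]=uv\,e^{-\tau}$. Hence $x(\infty)\in\{-u,v\}$ has the law of $\od$. Also $\E uv=1$, $\E y(\tau)=e^{-\tau}$ and $\E x(\tau)^2=1-e^{-\tau}$. The $r$th absolute moment of the two-point law is $uv(u^{r-1}+v^{r-1})/(u+v)$, so
\begin{equation}\label{eq:uv}
\E\,uv(u+v)^{r-2}\le C\E|\od|^r\le C,\qquad 2\le r\le4+4\theta .
\end{equation}
Put $d=(v-u)\1\{u+v\le k^{1/4}\}$. From $y\le(u+v)^2$ and \eqref{eq:uv}, we get
\begin{equation}\label{eq:y}
\E y^2\le Ce^{-\tau},\qquad \E(1+d^4)y^2\le Ck^{1-\theta}e^{-\tau},\qquad \E(v-u-d)^2x(\infty)^2\le Ck^{-\theta}.
\end{equation}
Take $k$ independent copies of this construction, with all $(u_i,v_i)$ known at time zero, and set $x_i=x_i(\infty)$. Since $x_i^2=u_iv_i+(v_i-u_i)x_i$, we have the orthogonal decomposition
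\begin{equation}\label{eq:Y0}
Y_0=k^{-1/2}\sum_i(u_iv_i-1)+k^{-1/2}\sum_i(v_i-u_i)x_i .
\end{equation}

Let $h(\tau)=2e^{-\tau}(1-e^{-\tau})$, which has integral one. Realize $\gamma_{k,i}$ as $\int_0^\infty\sqrt h\,dB_i'$, with further independent Brownian motions $B_i'$. For $n\ge1$, let $\widetilde Y_n(\tau)$ be $Y_n$ evaluated on these processes at time $\tau$. Let $\widetilde Y_0(\tau)=k^{-1/2}\sum_id_ix_i(\tau)$ and $\varsigma^2=\E d^2uv$. If the second sum in \eqref{eq:Y0} vanishes almost surely, we omit the coordinate $0$ of $\widetilde Y$. Otherwise $\varsigma\ge c$ for large $k$.

\emph{Step 2: the covariation.} The process $\widetilde Y$ is a continuous martingale. Write $d\langle\widetilde Y\rangle=\Gamma\,d\tau$, and let $A^\circ$ denote $A$ with its diagonal set to zero. Then $\Gamma_{00}=k^{-1}\sum_id_i^2y_i$ and, for $n,l\ge1$,
\[
\Gamma_{n0}=\frac{\sqrt2}k\sum_id_iy_i(A_n^\circ x)_i,\qquad
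\Gamma_{nl}=\frac2k\sum_iy_i(A_n^\circ x)_i(A_l^\circ x)_i+\frac hk\sum_i(A_n)_{ii}(A_l)_{ii},
\]
where $x=x(\tau)$. The means are $\varsigma^2e^{-\tau}$, $0$ and $hk^{-1}\Tr A_nA_l$, respectively. We claim that
\begin{equation}\label{eq:var}
\Var\Gamma_{00}+\Var\Gamma_{n0}\le Ck^{-\theta}e^{-\tau},\qquad \Var\Gamma_{nl}\le Ck^{-1}e^{-\tau}.
\end{equation}
Suppose that $(\chi_i,x_i(\tau))$ are i.i.d.\ pairs, $A$ has zero diagonal, and $\alpha\in\R^k$. Then
\begin{equation}\label{eq:bil}
\E\Big(\sum_{i,j}\alpha_i\chi_iA_{ij}x_j\Big)^2\le C|\alpha|^2\|A\|^2\,\E\chi_1^2 .
\end{equation}
Indeed, this is clear for constant $\chi_i$, while for centered $\chi_i$ the terms belonging to different unordered pairs $\{i,j\}$ are orthogonal. The first bound in \eqref{eq:var} follows from \eqref{eq:y} and from \eqref{eq:bil} with $\chi_i=d_iy_i$.

For the second bound, let $A=A_n^\circ$ and $A'=A_l^\circ$. Let $x^{(j)}$ be $x$ with its $j$th coordinate set to zero. Setting $(x_j,y_j)$ to zero changes $\sum_iy_i(Ax)_i(A'x)_i$ by
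\[
y_j(Ax)_j(A'x)_j+x_j\sum_{i\ne j}y_i\big[A_{ij}(A'x^{(j)})_i+A'_{ij}(Ax^{(j)})_i\big]+x_j^2\sum_{i\ne j}y_iA_{ij}A'_{ij}.
\]
In each of the three terms, the leading factor is independent of the rest. Each term has mean square at most $C\E y^2$, by $\E x(\tau)^4\le C$, by \eqref{eq:bil}, and by $\sum_i|A_{ij}A'_{ij}|\le C$. The Efron--Stein inequality completes the proof of \eqref{eq:var}.

Let $\Sigma=\diag(\varsigma^2e^{-\tau},h,\dots,h)$, whose entries are at least $ch$, and let $\epsilon_n=(n+1)/k$. We have shown that
\begin{equation}\label{eq:GS}
\E\sum_{0\le l\le n}(\Gamma_{nl}-\Sigma_{nl})^2\le C\epsilon_n^\theta e^{-\tau}+h^2D_n,\qquad \E\Gamma_{nn}+\Sigma_{nn}\le Ce^{-\tau}.
\end{equation}

\emph{Step 3: the coupling.} Call $n$ active at time $\tau$ if $h(\tau)\ge\epsilon_n$. Apply Lemma~\ref{l:bures} to the block of active indices, and extend the resulting matrix $\Xi(\tau)$ by zero. The martingale with increments $\1\{n\text{ active}\}\,d\widetilde Y_n$ has covariation $\Xi\Xi^\top d\tau$. By the representation theorem \cite[Theorem~II.7.1$'$]{IW89}, it equals $\int\Xi\,d\widetilde B$ for a Brownian motion $\widetilde B$ on an extension of the filtered space. The variables $\widetilde g_n=\int_0^\infty\Sigma_{nn}^{1/2}\,d\widetilde B_n$ are independent Gaussians, and they are independent of the time-zero data. It\^o's isometry, Lemma~\ref{l:bures} and \eqref{eq:GS} give
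\[
\sum_n\omega_n\E\big(\widetilde Y_n(\infty)-\widetilde g_n\big)^2\le C\sum_n\omega_n\Big[\int_{h<\epsilon_n}e^{-\tau}d\tau+\epsilon_n^\theta\int_{h\ge\epsilon_n}\frac{e^{-\tau}}h\,d\tau+D_n\Big].
\]
The first two terms in the bracket are at most $C\epsilon_n+C\epsilon_n^\theta\log(2+1/\epsilon_n)\le C\epsilon_n^\vartheta$.

Take $g_n=\widetilde g_n$ for $n\ge1$. By \eqref{eq:y}, it costs $Ck^{-\theta}$ in mean square to replace $\widetilde Y_0(\infty)$ with the second sum in \eqref{eq:Y0}, and to rescale $\widetilde g_0$ to the variance of that sum. By Lemma~\ref{l:rio}, the first sum in \eqref{eq:Y0} can be coupled to a Gaussian at time zero, at the same cost. This Gaussian is independent of $\widetilde B$. Adding it to the rescaled $\widetilde g_0$ gives $g_0$.
\end{proof}

\subsection{From modes to the field}

For $1\le k<N$ and $n\ge1$, put
\[
\phi_{k,n}(\lambda)=\phi_n(\lambda/\sqrt{t_k}),\qquad \widehat f_{k,z}(n)=\int f_{k,z}\,\phi_{k,n}\,\varrho_{t_k}\,d\lambda .
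\]
The function $f_{k,z}$ has mean zero under $\varrho_{t_k}$. Moreover, $\sum_n\pi^2n^2|\widehat f_{k,z}(n)|^2=\int|f_{k,z}'|^2/\varrho_{t_k}<\infty$, where the integral is over the support of $\varrho_{t_k}$. Hence $\sum_n\widehat f_{k,z}(n)\phi_{k,n}$ converges uniformly on $\R$. Its sum is $f_{k,z}(\widehat\lambda)$, where $\widehat\lambda$ is the point of the support nearest to $\lambda$.

\begin{lemma}\label{l:op}
Let $\omega_{k,n}=n^{-2s}(1+n(1-t_k))^{2s-2}$. For any real sequence $(y_n)$ with $\sum_ny_n^2/n^2<\infty$,
\[
\Big\|\sum_{n\ge1}\widehat f_{k,\,\cdot+i/N}(n)\,y_n\Big\|_{\cA_s}^2\le C\sum_{n\ge1}\omega_{k,n}y_n^2 .
\]
\end{lemma}

\begin{proof}
By Fatou's lemma we may assume that $y$ is finitely supported. Write $t=t_k$ and $r=\eta+1-t\asymp\eta_k$. We claim that, for $0<\eta\le3$,
\begin{equation}\label{eq:line}
\int_J\Big|\sum_n\widehat f_{k,E+i\eta}(n)\,y_n\Big|^2dE\le C\sum_n\frac{y_n^2}{(1+nr)^2}.
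\end{equation}
This implies the lemma, because the right side decreases in $\eta$ and $\int_0^\infty\eta^{2s-1}(1+nr)^{-2}d\eta=C\omega_{k,n}$.

The sum in \eqref{eq:line} is $w\,T(z_k)$, where $T$ is the Stieltjes transform of $\varrho_t\sum_ny_n\phi_{k,n}$. Since $m'=m^2/(1-m^2)$ has real part greater than $-1/2$, we have
\begin{equation}\label{eq:re}
\partial_E\Re z_k\ge1/2 .
\end{equation}
It suffices to treat the ranges $n\le1/r$ and $n>1/r$ separately.

For the first range, we need the bound $C\sum y_n^2$. If $t\le1/2$, then $\eta_k\ge c$ and Cauchy--Schwarz suffices. If $t>1/2$, then $\varrho_t$ is bounded, so $T$ has squared norm at most $C\sum y_n^2$ in the Hardy space $H^2(\Cp)$. The same bound holds for the squared $L^2(\R)$ norm of its vertical maximal function, and we conclude by \eqref{eq:re}.

For the second range, put $U(\lambda)=\sqrt2\sum_ny_n\sin(\pi n\Theta(\lambda/\sqrt t))/(\pi n)$. Integration by parts gives $T(\zeta)=\int U(\lambda)(\lambda-\zeta)^{-2}d\lambda$. Thus
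\[
|T(z_k)|^2\le\int\frac{U^2\varrho_t\,d\lambda}{|\lambda-z_k|^2}\int_{-2\sqrt t}^{2\sqrt t}\frac{d\lambda}{\varrho_t\,|\lambda-z_k|^2}.
\]
By the formula for the Stieltjes transform of the arcsine law, the second factor is at most $C\eta_k^{-1}|z_k^2-4t|^{-1/2}$. This is at most $C/r$, since $|z_k^2-4t|^{1/2}=|w^{-1}-tw|\ge\Im w$. By \eqref{eq:re}, $\int_J|\lambda-z_k|^{-2}dE\le C/r$. Therefore
\[
\int_J|T(z_k)|^2dE\le Cr^{-2}\int U^2\varrho_t\,d\lambda\le C\sum_n\frac{y_n^2}{(nr)^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}

\begin{proof}
It suffices to prove the upper bound for the complex field, and the lower bound for its real and imaginary parts. In the upper bound we may assume that $N\ge2$.

\emph{Step 1: construction of the coupling.} First sample the diagonal of $H$. By Lemma~\ref{l:rio}, couple it to a standard Gaussian $\xi_1$ with $\E(\Tr H-\sigma\xi_1)^2\le CN^{-\theta}$. Then proceed for $k=1,\dots,N-1$. Given everything constructed so far, which determines $M_k$, sample $(x_{i,k+1},\gamma_{k,i})_{i\le k}$ together with Gaussians $(g_{k,n})_{0\le n\le k}$. We use an optimal coupling for the cost in Lemma~\ref{l:row}, with $A_n=\phi_{k,n}(M_k)$, $\omega_0=1$ and $\omega_n=\omega_{k,n}$. It can be chosen measurably in $M_k$ \cite[Corollary~5.22]{Vi09}. For $n>k$, let $g_{k,n}$ be new independent standard Gaussians.

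At each step, neither marginal law depends on the past. Hence $(H,\gamma)$ has the correct law, and $\xi_1$ and all the $g_{k,n}$ are independent.

Put $Y_{k,n}=Q_k(\phi_{k,n}(M_k))/\sqrt{2k}$ for all $n\ge1$, so that $\E Y_{k,n}^2\le2$. Lemma~\ref{l:gram}, applied to the $k\times k$ Wigner matrix $t_k^{-1/2}M_k$, gives $\E D_n\le Cn/k$ for $n\le k$. With $\omega_{k,0}=1$, Lemma~\ref{l:row} now yields
\begin{equation}\label{eq:rowcost}
\sum_{n\ge0}\omega_{k,n}\E(Y_{k,n}-g_{k,n})^2\le C\sum_{n\ge0}\omega_{k,n}\Big(\frac{n+1}k\Big)^\vartheta\le Ck^{-\vartheta}(1-t_k)^{2s-1-\vartheta}.
\end{equation}
The series converges because $\vartheta<1$.

\emph{Step 2: summing over rows.} Define the Gaussian function
\[
\Lambda^G(z)=\sigma\xi_1w-\frac1N\sum_{k=1}^{N-1}\Big(w^2\sqrt k\,g_{k,0}+\sqrt{2k}\sum_{n\ge1}\widehat f_{k,z}(n)\,g_{k,n}\Big).
\]
If $\lambda^2\ge4t_k$, then $w(\lambda-z_k)=1+\lambda w+t_kw^2$ is a product of two factors $1-\alpha w$ with $\alpha$ real. Each factor has modulus at least $\Im w$, so $|f_{k,z}(\lambda)|\le C$. By the first claim of Lemma~\ref{l:gram}, we may therefore replace $Q_k(f_{k,z}(M_k))$ with $\sqrt{2k}\sum_n\widehat f_{k,z}(n)Y_{k,n}$ in $\Lambda$. The errors are martingale differences in $k$, and their sum has mean square at most $CN^{-1+\eps}$.

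The differences $Y_{k,n}-g_{k,n}$ also have mean zero given the past. Orthogonality in $k$, Lemma~\ref{l:op} and \eqref{eq:rowcost} give, for $\eps<1-2s$,
\begin{align}
\E\|(\Lambda-\Lambda^G)(\cdot+i/N)\|_{\cA_s}^2&\le CN^{-\theta}+CN^{-1+\eps}+C\sum_{k=1}^{N-1}\frac{k^{1-\vartheta}}{N^2}(1-t_k)^{2s-1-\vartheta}\notag\\
&\le CN^{-2s}+CN^{-2s}\sum_{k=1}^{N-1}(N-k)^{2s-1-\vartheta}\le CN^{-2s}.\label{eq:LL}
\end{align}
The last step uses $\vartheta>2s$.

\emph{Step 3: identification of the Gaussian field.} The Chebyshev polynomials of the second kind $U_l(\lambda/(2\sqrt{t_k}))$ are orthonormal in $L^2(\varrho_{t_k})$. Their generating function gives
\[
f_{k,z}(\lambda)=\frac{w^2}{1+\lambda w+t_kw^2}-w^2=\sum_{j\ge3}(-w)^j\,t_k^{(j-2)/2}\,U_{j-2}\Big(\frac\lambda{2\sqrt{t_k}}\Big).
\]
A change of orthonormal basis preserves a sequence of independent standard Gaussians. Consequently $\Lambda^G(z)=\sum_{j\ge1}\beta_{N,j}\xi_jw^j$, where the $\xi_j$ are independent standard Gaussians and
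\[
\beta_{N,1}=\beta_1,\qquad \beta_{N,2}^2=\Big(1-\frac1N\Big)\beta_2^2,\qquad \beta_{N,j}^2=\frac2N\sum_{k=1}^{N-1}t_k^{j-1}\quad(j\ge3).
\]
Define $\Phi$ and $X$ using these $\xi_j$. Comparing the last sum with an integral gives $(\beta_j-\beta_{N,j})^2\le\beta_j^2-\beta_{N,j}^2\le C/N$ for all $j$. Hence
\begin{equation}\label{eq:LP}
\E|\Lambda^G(z)-\Phi(z)|^2\le\frac C{N(1-|w|^2)}\le\frac C{N\eta}.
\end{equation}

\emph{Step 4: the upper bound.} On $J+i(0,3]$ we have $\|\Phi_N'\|_2+\|\Phi'\|_2\le C/\eta$, by Lemma~\ref{l:edge} and the series for $\Phi$. So the shift $z\mapsto z+i/N$ changes $\Phi_N-\Phi$ by at most $C\log(1+1/(N\eta))$ in $L^2(\Pb)$. At the shifted point we use Proposition~\ref{p:lin}, \eqref{eq:LL} and \eqref{eq:LP}. Since $\theta>2s$,
\[
\E\|\Phi_N-\Phi\|_{\cA_s}^2\le CN^{-2s}+C\int_0^\infty\Big[\log^2\Big(1+\frac1{N\eta}\Big)+\frac1{(1+N\eta)^{\theta}}\Big]\eta^{2s-1}d\eta\le CN^{-2s}.
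\]
Lemma~\ref{l:berg} gives $\E\|X_N-X\|_{H^{-s}(I)}^2\le CN^{-2s}$.

\emph{Step 5: the lower bound.} Let $(Y_N,Y)$ be any coupling of the real parts, or of the imaginary parts, of $X_N$ and $X$. Let $\Pi$ be the projection onto the modes $AN\le k\le BAN$, with $B$ from Lemma~\ref{l:lower} and $A$ a large integer. By Lemmas~\ref{l:lower} and~\ref{l:block},
\[
\E\|\Pi Y\|_{L^2(I)}^2\ge c,\qquad \E\|\Pi Y_N\|_{L^2(I)}^2\le CA^{-1/4},
\]
with constants independent of $A$. Fix $A$ large. The triangle inequality then gives $\E\|\Pi(Y_N-Y)\|_{L^2(I)}^2\ge c/4$. On these modes the Sobolev weight is of order $N^{-2s}$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{p:sat}}\label{s:sat}

\begin{proof}
Choose a real $\varphi\in C_c^\infty((a,b))$ with $\Re\ip m\varphi\ne0$, and set
\[
T(H)=\int\varphi(E)\log|\det(H-E)|\,dE,\qquad d_r=(-1)^{r-1}(r-1)!\,\Re\ip{m^r}\varphi .
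\]
Let $\partial$ denote differentiation in $H_{11}$. We have $\partial^r\Tr\log(H-z)=(-1)^{r-1}(r-1)!\,(G_N(z)_{11})^r$ and $|G_N(z)_{11}|\le1/\eta$. Also $G_N(z)_{11}\to m(z)$ in probability, by the Schur complement formula, \eqref{eq:quad} and Proposition~\ref{p:ll}. Since $\varphi$ is smooth, we may iterate \eqref{eq:pair} to insert a factor $y^4$ in the double integral. It follows that, for $1\le r\le4$, the derivative $\partial^rT$ is bounded uniformly in $H$ and $N$, and converges in probability to $d_r$.

For $0\le\alpha\le1$, let $\E^\alpha$ refer to the ensemble whose diagonal entries are drawn from $\dg$ with probability $\alpha$ and from $-\dg$ otherwise. Suppose that $\psi$ has bounded derivatives of orders one to four. Exchangeability and Taylor's formula in $H_{11}$ give
\[
\frac d{d\alpha}\E^\alpha\psi(T)=\frac{\E\dg^3}{3\sqrt N}\,\E^\alpha\partial^3[\psi(T)]+O(N^{-1}).
\]
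Apply this to the identity function and to translates of the sine. With $T^\circ=T-\E^\alpha T$, we obtain
\[
\sqrt N\frac d{d\alpha}\E^\alpha\sin T^\circ=\frac{\E\dg^3}3\,\E^\alpha\Big[\big(\partial^3T-\E^\alpha\partial^3T-(\partial T)^3\big)\cos T^\circ-3\,\partial T\,\partial^2T\sin T^\circ\Big]+O(N^{-1/2}).
\]
By Lemma~\ref{l:fdd}, $T^\circ$ converges to a centered Gaussian whose variance $V$ does not depend on $\alpha$. The right side is therefore bounded and tends to $-\frac13d_1^3e^{-V/2}\,\E\dg^3\ne0$.

Integrating in $\alpha$ shows that $\E\sin\ip{\Re X_N}\varphi$ and $\E\sin\ip{\Re X_N^-}\varphi$ differ by at least $cN^{-1/2}$ for large $N$. The map $u\mapsto\sin\ip{\Re u}\varphi$ is Lipschitz on $H^{-s}(I)$. Hence $\cW_s(X_N,X_N^-)\ge cN^{-1/2}$, and the triangle inequality concludes the proof.
\end{proof}

\end{document}
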